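\documentclass[prx,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\tcbuselibrary{breakable}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tp}{\intercal}
\newcommand{\taur}{\tau_{\mathrm r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Cube-Root Law for Emulating Thermodynamic Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thermodynamic linear algebra encodes a $d\times d$ matrix $A$ in the couplings of a noisy physical system, and its speedup has been attributed to evolution in continuous time. Here we determine how many digital matrix--vector products such a device is worth. We consider Langevin devices with positive semidefinite couplings and isotropic thermal noise, under arbitrary feedback control. Let $S$ be the mean energy stored in the couplings times the running time, in units of $k_BT$ times the relaxation time. We prove that for $S\ge1$ the entire trajectory can be generated online, with small total variation error, from $\widetilde O((dS)^{1/3})$ exact products with $A$, whatever the condition number and the speed of the control. For $d\le S\le d^2$ this is optimal up to logarithms when the controller may know $A$. If the time-averaged energy is spread evenly over the modes, the cost in the same range is $\Theta(\sqrt S)$, and the lower bound holds for a stand-alone problem. In particular, with idealized fast control, one relaxation time at energy $k_BT$ per mode solves a problem that requires $\Omega(\sqrt d)$ products. Our emulator also converts matrix--vector lower bounds into energy--time lower bounds for all protocols that access $A$ only through the device.
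\end{abstract}

\maketitle

\section{Introduction}

Large linear algebra computations are usually organized around one primitive, the product of the input matrix with a vector. The number of these products is a standard measure of cost, and one for which unconditional lower bounds can be proved~\cite{braverman,derezinski}. It is therefore a natural currency in which to price new hardware for linear algebra.

Aifer \emph{et al.}~\cite{aifer} proposed such hardware. They program a matrix $A$ into a network of coupled oscillators and read solutions of linear systems, inverses and determinants from its thermal motion. The approach has been demonstrated on a circuit board~\cite{melanson}. Its authors argue that continuous time is essential to the speedup, and later work suggests that a single noisy device can do the work of many deterministic ones~\cite{duffield}. They also find that their linear system solver obeys a tradeoff between energy and time, and they ask whether other algorithms can do better and whether other problems obey similar constraints. Rolandi \emph{et al.}~\cite{rolandi} have since bounded the dissipation and time needed to move between two prescribed distributions. Such a bound applies once an encoding of the answer has been chosen.

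These questions are aspects of a single one: \emph{how much access to $A$ does a given amount of energy and time buy, if the device may be driven in any way?} Numerical integration does not answer it. An integrator spends one product per step, and faster control forces smaller steps. Nor can one argue that a noisy product is weaker than an exact one, because the device evaluates noisy products along a whole continuum of vectors.

In this work we answer the question by finding the cost of a digital replacement for the device, one that no controller can tell from the original. Up to logarithms, the cost is the cube root of the dimension times the energy--time product. For protocols that load all modes evenly, it is the square root of the energy--time product. The upper bounds give energy--time constraints for general problems, with no assumption on how the answer is encoded. The lower bounds show that continuous time can give a polynomial advantage over a machine that performs one exact product per relaxation time.

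The main tool is a way to generate a long adaptive sequence of noisy products from one small sketch of $A$. We start from the random-probe estimator of Hutchinson~\cite{hutchinson}, whose error is usually reduced by averaging. We instead shape that error so that it \emph{is} the thermal noise. To do so we mix the probes with a matrix built from the zeros of a Taylor polynomial of the exponential. This is reminiscent of L\"uscher's use of polynomial zeros and auxiliary Gaussian fields to represent a determinant~\cite{luscher}.

We remark on the closest results in query complexity. Continuous-time quantum queries can be simulated by discrete ones with only logarithmic overhead~\cite{cleve}, in contrast to what we find here. For Boolean inputs, many weak queries can beat few exact ones on a search problem~\cite{gavinsky,bendavid}, and our Theorem~\ref{thm:lower}(b) is a matrix version of that example. Amsel \emph{et al.}~\cite{amsel} found a quadratic saving of products over scalar measurements for the specific task of structured matrix approximation. Zhang and Sun~\cite[Theorem 10]{zhang} simulate $o(d^2)$ adaptive linear measurements of a Gaussian random matrix with $o(d)$ products. Their simulated transcript belongs to a second matrix that is close to the first in operator norm. Our emulator reproduces the transcript of the given matrix, in the worst case, and needs no description of the protocol.

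\section{Results}

\subsection{Scaling of the Emulation Cost}

We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. Let $A\in\R^{d\times d}$ be symmetric positive semidefinite with $\|A\|\le\alpha$. The device has damping constant $\gamma$, inverse temperature $\beta=1/k_BT$ and relaxation time $\taur=\gamma/\alpha$. At displacement $x$, the couplings and the bath deliver the impulse
\begin{equation}\label{eq:device}
dF=-Ax\,dt+\sqrt{2\gamma/\beta}\,dW,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$.

A \emph{protocol} is any rule that determines $x(t)$, for $0\le t\le\tau$, from a private random seed and the past of $F$. Overdamped dynamics is the rule $\gamma\,dx=dF+u\,dt$, where $u$ may contain a constant bias, traps, known nonlinear forces and feedback. Underdamped dynamics is another such rule. The \emph{transcript} consists of the seed and the path $F$, so it determines the trajectory and every output. We allow the rule to depend on $A$, as it may when a host computer programs the device. If it does not, we call the protocol \emph{black-box}.

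Fix $0<\delta<1/2$. A protocol has \emph{budget} $S$ if, with probability at least $1-\delta$,
\begin{equation}\label{eq:budget}
\frac{\mathcal E\,\tau}{k_BT\,\taur}\le S,\qquad\text{where}\qquad \mathcal E=\frac1\tau\int_0^\tau \frac12x^\tp Ax\,dt .
\end{equation}
It is \emph{isotropic} with budget $S$ if, with the same probability, no direction receives more than an equal share:
\begin{equation}\label{eq:iso}
\frac{\beta}{2\taur}\int_0^\tau A^{1/2}xx^\tp A^{1/2}\,dt\preceq\frac Sd\,\I .
\end{equation}
Taking the trace of Eq.~\eqref{eq:iso} gives Eq.~\eqref{eq:budget}. Both conditions refer to the time average along a single trajectory.

An \emph{emulator} is a randomized algorithm that stands in for Eq.~\eqref{eq:device}. It divides $[0,\tau]$ into steps of length $h$. At the start of each step it is given $x$, and it must return $F$ over that step. It knows $d,S,\delta$ and the physical constants, and it accesses $A$ only through products $v\mapsto Av$. Its \emph{error} is the upper limit, as $h\to0$, of the total variation distance between the true and emulated transcripts. Its \emph{cost} is the largest number of products that it makes, over all runs and all $h$.

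\begin{theorem}[Emulation]\label{thm:upper}
For all $d$, $S>0$ and $\delta$ there are emulators with the following guarantees, valid for every positive semidefinite $A$ with $\|A\|\le\alpha$.
\begin{enumerate}
\item[(a)] Error $O(\delta)$ for every protocol with budget $S$, at cost $O\big((dS\log(d/\delta))^{1/3}+\log(d/\delta)\big)$.
\item[(b)] Error $O(\delta)$ for every isotropic protocol with budget $S$, at cost $O\big(\sqrt S+\log(d/\delta)\big)$. All products are made before the protocol starts.
\end{enumerate}
The implied constants are absolute. For a black-box protocol, a single step size achieves the error bound for all $A$ on which the budget holds.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\delta$, let $d\le S\le d^2$, and let $d\to\infty$. There is a family of matrices of condition number $3$ on which the following hold.
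\begin{enumerate}
\item[(a)] Some protocol with budget $S$, whose rule depends on $A$, forces every emulator of cost at most $c\,(dS)^{1/3}/\log d$ to have worst-case error $1-o(1)$.
\item[(b)] Some search problem is solved with probability $1-o(1)$ by an isotropic black-box protocol with budget $S$, while every algorithm making at most $c\sqrt S$ products has worst-case success probability $o(1)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:scaling} summarizes the two theorems. For $S\ge d^2$ one can simply read the matrix with $d$ products.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c}
\textbf{Protocols} & \textbf{Products sufficient} & \textbf{Products necessary} & \textbf{At $\mathcal E=d\,k_BT$}\\\hline
Arbitrary & $O((dS\log d)^{1/3})$ & $\Omega((dS)^{1/3}/\log d)$ & $\widetilde\Theta(d^{2/3}(\tau/\taur)^{1/3})$\\
Isotropic & $O(\sqrt S)$ & $\Omega(\sqrt S)$ & $\Theta(d^{1/2}(\tau/\taur)^{1/2})$
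\end{tabular}
\caption{\textbf{Cost of emulation} at small constant error, for $d\le S\le d^2$. The first lower bound uses a controller that knows $A$. The second uses a black-box protocol. A tilde hides logarithmic factors.}
\label{tab:scaling}
\end{table}

In the Methods section we rescale to $\|A\|\le1$ and reduce Eq.~\eqref{eq:device} to the following discrete form. At steps $t=1,\dots,m$, a controller chooses a probe $v_t$ from its seed and the earlier answers, and it receives
\begin{equation}\label{eq:discrete}
y_t=Av_t+w_t,\qquad w_t\sim\mathcal N[0,\I]\ \text{independent}.
\end{equation}
The budget gives $\sum_t|Av_t|^2\le2S$, and isotropy gives $\sum_t(Av_t)(Av_t)^\tp\preceq(2S/d)\I$. The number of steps $m$ is unbounded, so none of our estimates may depend on it.

\subsection{Emulating an Isotropic Protocol}

Suppose that a controller chooses vectors $a_t\in\R^d$ and expects the answers $a_t+w_t$. We hold a secret Gaussian matrix $U\in\R^{d\times n}$ and are told only $U^\tp a_t$. This is the situation after $n$ products, since $U^\tp Av_t=(AU)^\tp v_t$.

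For any $n\times n$ matrix $D$ of unit trace, $UDU^\tp a_t$ is an unbiased estimate of $a_t$. The usual choice is $D=\I/n$. We instead take the real matrix, constructed in Lemma~\ref{lem:D}, that satisfies
\begin{equation}\label{eq:D}
\tr D=1,\qquad \tr D^2=\dots=\tr D^n=0,\qquad\|D\|\le4/n .
\end{equation}
We then add slightly less than a full unit of noise, to leave room for the error of the estimate.

\medskip
\begin{tcolorbox}[title={Noise Synthesis Protocol},breakable]
\begin{enumerate}
\item Draw $U\in\R^{d\times n}$ with independent standard Gaussian entries. Set $R=0\in\R^{d\times n}$ and $K=0\in\R^{n\times n}$.
\item At step $t$, compute $c_t=DU^\tp a_t$. Abort if $\|K+c_tc_t^\tp\|\ge1$.
\item Draw $w_t\sim\mathcal N[0,\I]$ and output
\begin{equation}\label{eq:synth}
y_t=(U-R)(\I-K)^{-1}c_t+\sqrt{1-c_t^\tp(\I-K)^{-1}c_t}\;w_t .
\end{equation}
\item Add $y_tc_t^\tp$ to $R$ and $c_tc_t^\tp$ to $K$, and return to step 2.
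\end{enumerate}
\end{tcolorbox}
\medskip

\begin{proposition}\label{prop:core}
Let $\lambda>0$ and $256\sqrt{d\lambda}\le n\le d$. Suppose a controller chooses each $a_t$ from its seed and $y_1,\dots,y_{t-1}$, and always keeps $\sum_ta_ta_t^\tp\preceq\lambda\I$. Then its transcript under the Noise Synthesis Protocol is within total variation distance $3dn\,2^{-n}$ of its transcript under $y_t=a_t+w_t$.
\end{proposition}

The total signal $\sum_t|a_t|^2$ may thus be of order $n^2$, although the sketch has only $n$ columns. Taking $a_t=Av_t$ and $\lambda=2S/d$ gives Theorem~\ref{thm:upper}(b).

A formal calculation explains Eq.~\eqref{eq:D}. Collect the vectors $a_t,c_t,y_t$ as the columns of $M,C,Y$, and suppose that $M$ is fixed. Given $U$, Eq.~\eqref{eq:synth} produces a Gaussian matrix $Y$ with mean $UC$ and row covariance $\I-C^\tp C$. If aborts are ignored, the average over $U$ is a Gaussian integral, and
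\begin{equation}
\ln\E\,e^{\ip JY}=\frac12|J|^2+\sum_{k\ge1}\frac{\tr D^k}{k}\,\tr\big[(JM^\tp)^k\big].
\end{equation}
The term $k=1$ is the desired mean, and the next $n-1$ terms vanish. The proof in the Supplemental Information accounts for aborts and for feedback.

\subsection{Emulating an Arbitrary Protocol}

A general protocol may concentrate its energy in a few directions, which it chooses as it runs. We handle these by occasionally evaluating the force exactly, as a stroboscope would. Only the part of the force that is not spanned by the strobed values has to be synthesized. This is a form of adaptive column sampling~\cite{deshpande,cohen}, and Ref.~\cite{zhang} similarly spends products on heavily measured directions. The parameters $q,k,n$ are given in Eq.~\eqref{eq:params}.

\medskip
\begin{tcolorbox}[title={General Emulation Protocol},breakable]
\begin{enumerate}
\item Draw independent standard Gaussian matrices $U\in\R^{d\times n}$ and $\Xi\in\R^{d\times k}$. Compute $AU$ and $A\Xi$.
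\item At step $t$, compute $e_t=(2/k)|(A\Xi)^\tp v_t|^2$. With probability $p_t=\min\{1,qe_t/(2S)\}$, \emph{strobe}: compute and store $Av_t$ and $A^2v_t$. Abort instead if $16q$ strobes have already been made.
\item Let $f_t$ be the orthogonal projection of $Av_t$ onto the span of the stored vectors $Av_s$. It can be computed from the numbers $\ip{Av_s}{Av_t}=\ip{A^2v_s}{v_t}$.
\item Run one step of the Noise Synthesis Protocol on $a_t=Av_t-f_t$, using $U^\tp a_t=(AU)^\tp v_t-U^\tp f_t$. Return its output plus $f_t$.
\end{enumerate}
\end{tcolorbox}
\medskip

We show that $O(q)$ strobes reduce $\lambda$ to about $S/q$. The sketch then needs about $\sqrt{dS/q}$ columns, and the two costs balance at $q\approx(dS)^{1/3}$.

\subsection{Telling the Device from an Emulator}

Both lower bounds use the matrices
\begin{equation}\label{eq:family}
A_H=\frac13\begin{pmatrix}2\I&H\\H^\tp&2\I\end{pmatrix},
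\end{equation}
where $H$ is an orthogonal matrix of size $\ell=\lfloor d/2\rfloor$. For odd $d$ we append a diagonal entry $1$. Hold the probe fixed for an interval, so that in the normalization of Eq.~\eqref{eq:discrete} for that interval it equals $(0,3z)$. The first block of the answer is then $Hz+w$, and the interval uses $6|z|^2$ of the budget. We call this \emph{probing with $z$}.

The problem in Theorem~\ref{thm:lower}(b) is to find a matrix $B$ with
\begin{equation}\label{eq:task}
\|B\|\le1\qquad\text{and}\qquad\ip BH\ge\sqrt S/24 .
\end{equation}
The device solves it by probing every coordinate weakly. An exact product reveals $H$ perfectly, but in at most two directions, and so it can contribute at most $2$ to the overlap.

For Theorem~\ref{thm:lower}(a), observe that an emulator which answers from stored products leaks the stored directions into its answers. A controller can then mask the useful signal in those directions with a large irrelevant one. This is in the spirit of adaptive attacks on linear sketches~\cite{hardt}. Below, $P_{\cF}$ and $P_{\cF}^\perp$ project onto a subspace $\cF$ and its complement, and $r,\nu,\sigma$ are given in Eq.~\eqref{eq:testparams}.

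\medskip
\begin{tcolorbox}[title={Device Test Protocol},breakable]
\begin{enumerate}
\item Fix a subspace $\cF_1\subset\R^\ell$ of dimension $3r$. Carry out steps 2 and 3 for rounds $t=1,\dots,r$.
\item Draw $a_t\sim\mathcal N[0,\Gamma_t]$, where $\Gamma_t=\nu P_{\cF_t}+P_{\cF_t}^\perp$. Probe with $z_t=(\sigma/\sqrt\ell)H^\tp a_t$, and let $y_t\in\R^\ell$ be the answer.
\item Let $\hat y_t$ be $P_{\cF_t}^\perp y_t$ scaled to unit length, or zero if that vector vanishes. Set $\cF_{t+1}=\cF_t+\operatorname{span}(\hat y_t)$.
\item Accept if $\ip{\hat y_t}{a_t}\ge\sigma/4$ in every round.
\end{enumerate}
\end{tcolorbox}
\medskip

\subsection{Energy--Time Bounds for General Problems}

Running a black-box protocol against the emulator gives an ordinary matrix--vector algorithm. Theorem~\ref{thm:upper}, with $\delta$ a small absolute constant, therefore has the following consequence.

\begin{corollary}\label{cor:et}
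Suppose a problem on positive semidefinite matrices with $\|A\|\le\alpha$ requires $Q$ products for success probability $2/3$, where $Q$ is at least a sufficiently large constant times $\log(2d)$. Then every black-box protocol that solves it with probability $3/4$ has budget
\begin{equation}
S=\Omega\!\left(\frac{Q^3}{d\log(2d)}\right).
\end{equation}
If the protocol is isotropic, then $S=\Omega(Q^2)$.
\end{corollary}

At thermal energy $\mathcal E=O(d\,k_BT)$, every problem that needs $\Omega(d)$ products therefore needs time $\Omega(d/\log d)\,\taur$ on a black-box device. Feedback, inertia, known nonlinearities and higher moments cannot avoid this.

Matrix inversion shows that the bound can be nearly attained. Inverting $A_H$ to relative Frobenius error $1/10$ needs $\Omega(d)$ products (see the Supplemental Information). For condition number $\kappa$, the equilibrium protocol of Ref.~\cite{aifer} reaches Frobenius error $\varepsilon\|A^{-1}\|$ after integrating for a time $O(\kappa d^2\varepsilon^{-2})\,\taur$. Since $|A^{-1}|\ge\sqrt d\,\|A^{-1}\|/\kappa$, it needs only $O(d)\,\taur$ at fixed $\kappa$ and fixed relative Frobenius error. Direct lower bounds for learning a whole drift matrix are familiar from system identification~\cite{jedra}. What Corollary~\ref{cor:et} adds is that no separate argument is needed for each problem.

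\section{Discussion}

We have found a quantitative form of the idea that a thermodynamic device works in parallel. At energy $k_BT$ per mode, one relaxation time can be worth polynomially many products, so the device is more than a fast multiplier with a clock period $\taur$. It is never worth more than $\widetilde O(d^{2/3})$ of them, so it is also less than $d$ multipliers running side by side.

The advantage in Theorem~\ref{thm:lower} comes from driving that is fast compared with $\taur$, on tasks designed to exploit it. It does not show that the passive algorithms of Ref.~\cite{aifer} have such an advantage. Our budget also omits the work done by the controller. That omission strengthens Theorem~\ref{thm:upper} and Corollary~\ref{cor:et}, but it makes Theorem~\ref{thm:lower} a statement about idealized hardware.

One case is not settled. The cube-root lower bound uses a controller that knows $A$, which is the relevant test for a drop-in replacement of the device. For black-box protocols that are not isotropic, our results place the worst-case cost between $\sqrt S$ and $(dS\log d)^{1/3}$ when $d\le S\le d^2$. We do not know whether the bound $S=\Omega(Q^2)$ holds, up to logarithms, without isotropy.

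\section{Methods}

\subsection{Reduction to Discrete Time}

Replace $A$ by $A/\alpha$, and put $Y=-\sqrt{\beta/2\gamma}\,F$ and $v=\alpha\sqrt{\beta/2\gamma}\,x$. After a change of sign of $W$, Eq.~\eqref{eq:device} becomes $dY=Av\,dt+dW$, and Eq.~\eqref{eq:budget} becomes $\int v^\tp Av\,dt\le S$. Since $0\preceq A\preceq\I$, the budget implies $\int|Av|^2dt\le S$, and isotropy implies $\int Avv^\tp A\,dt\preceq(S/d)\I$.

The \emph{frozen device} uses $v^h(t)=v(h\lfloor t/h\rfloor)$ in place of $v(t)$ in the drift. Its increments, divided by $\sqrt h$, obey Eq.~\eqref{eq:discrete} with $v_t=\sqrt h\,v((t-1)h)$. Within each step its path is filled in by an independent Brownian bridge. An emulator can draw these bridges without knowing $A$, and in the analysis we count them as part of the controller's seed.

\begin{lemma}\label{lem:disc}
Let a protocol have budget $S$. For all sufficiently small $h$, its transcripts on the true and frozen devices are within total variation distance $O(\delta)$. On the frozen device, except with probability $O(\delta)$, we have $\sum_t|Av_t|^2\le2S$, and in the isotropic case $\sum_t(Av_t)(Av_t)^\tp\preceq(2S/d)\I$. For a black-box protocol the threshold on $h$ does not depend on $A$.
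\end{lemma}

\subsection{Parameters}

For isotropic protocols we take $n=\lceil256\sqrt{2S}+\log_2(3d^2/\delta)\rceil$. For arbitrary protocols we put $\Lambda=\ln(ed/\delta)$ and
\begin{equation}\label{eq:params}
q=\big\lceil(dS\Lambda)^{1/3}+\Lambda\big\rceil,\quad
k=\big\lceil16\ln(q/\delta)\big\rceil,\quad
\lambda=\frac{6S\Lambda}{q},\quad
n=\big\lceil256\sqrt{d\lambda}+\log_2(3d^2/\delta)\big\rceil .
\end{equation}
If $n$ or $q$ exceeds $d$, the emulator reads $A$ with $d$ products and runs the frozen device exactly. After an abort it returns zeros. The Device Test Protocol uses
\begin{equation}\label{eq:testparams}
r=\big\lfloor10^{-4}(dS)^{1/3}\big\rfloor,\qquad\nu=\ell/r,\qquad\sigma=2000\,r/\sqrt\ell .
\end{equation}
We have not optimized the constants.

\subsection{Assumptions}

\begin{itemize}
\item The device acts through Eq.~\eqref{eq:device}, with fixed $\gamma$ and $\beta$. A protocol may inject further noise. Devices whose bath covariance depends on $A$, as in Ref.~\cite{duffield}, are not covered.
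\item A protocol is measurable. On every continuous record $F$ it gives a right-continuous path $x$ with left limits, and its closed loop with Eq.~\eqref{eq:device} has a solution.
\item Energy means the energy stored in the programmed couplings, as in the tradeoff of Ref.~\cite{aifer}. Loading $A$, measuring and controlling are not charged. The protocols of Theorem~\ref{thm:lower} hold $x$ at piecewise constant values, which is the limit of an infinitely stiff trap.
\item Digital algorithms use exact real arithmetic, and only products with $A$ are counted. The remaining arithmetic of our emulators grows with the number of time steps.
\end{itemize}

\pagebreak
\appendix

\begin{center}
\Large Supplemental Information
\end{center}

Here we prove Lemma~\ref{lem:disc}, Proposition~\ref{prop:core}, Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}, in that order. We use two standard facts~\cite{vershynin}. First, a standard Gaussian $d\times n$ matrix has norm at most $\sqrt d+\sqrt n+s$, except with probability $e^{-s^2/2}$. Second, the unit sphere of $\R^d$ has a net of at most $9^d$ points such that $\|X\|\le2\max u^\tp Xu'$ for every real $d\times d$ matrix $X$, with the maximum taken over pairs of net points.

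\section{Passage to Discrete Time}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Let $\mathbb P$ and $\mathbb P^h$ be the laws of the transcript on the true and frozen devices, and let $\mathbb P_0$ be its law when $Y$ is a Brownian motion. The path $v$ is bounded on every record. By Girsanov's theorem~\cite{liptser}, $\mathbb P$ therefore has density
\[
\rho=\exp\Big(\int\ip{Av}{dY}-\frac12\int|Av|^2dt\Big)
\]
with respect to $\mathbb P_0$. The density $\rho^h$ of $\mathbb P^h$ is the same expression with $v^h$.

Let $E$ be the event that the budget condition holds. The quantity $\rho^2\exp(-\int|Av|^2dt)$ is a stochastic exponential under $\mathbb P_0$, so $\E_0[\rho^21_E]\le e^S$. Put $\epsilon=\min\{\delta^3,S/(8d)\}$, and let $E_h$ be the event $\int|v-v^h|^2dt>\epsilon$. This integral tends to zero on every record. By Cauchy--Schwarz,
\[
\mathbb P(E\cap E_h)\le e^{S/2}\,\mathbb P_0(E_h)^{1/2}\le\delta
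\]
for all small $h$. For a black-box protocol, $\mathbb P_0(E_h)$ does not depend on $A$.

Under $\mathbb P$ we have
\[
\ln(\rho^h/\rho)=\int\ip{A(v^h-v)}{dW}-\frac12\int|A(v^h-v)|^2dt .
\]
Stop the stochastic integral when its quadratic variation exceeds $\epsilon$. This changes nothing outside $E_h$, and by Chebyshev's inequality the stopped integral exceeds $\delta$ in modulus with probability at most $\delta$. Hence $\ln(\rho^h/\rho)\ge-2\delta$ except with probability $3\delta$. The total variation distance $\E_{\mathbb P}(1-\rho^h/\rho)_+$ is therefore at most $5\delta$.

On $E\setminus E_h$, the triangle inequality gives $\int|Av^h|^2dt\le(\sqrt S+\sqrt\epsilon)^2\le2S$. In the isotropic case it also gives $\int\ip u{Av^h}^2dt\le(\sqrt{S/d}+\sqrt\epsilon)^2\le2S/d$ for every unit vector $u$. This event has $\mathbb P^h$-probability at least $1-7\delta$.
\end{proof}

We will also use the following \emph{stopping argument}. Suppose that a controller violates a bound on $\sum_ta_ta_t^\tp$, or on its trace, with probability at most $\eta$ when it receives the true answers. Modify it to send zeros from the first step at which the bound would fail. The modified controller may depend on $A$, which our statements permit. In both the true and the emulated experiments, the modification leaves the law unchanged on transcripts without a violation. So a total variation bound for the modified controller holds for the original one after adding $\eta$.

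\section{Analysis of Noise Synthesis}

\subsection{The Mixing Matrix}

\begin{lemma}\label{lem:D}
For every $n\ge1$ there is a real $n\times n$ matrix $D$ satisfying Eq.~\eqref{eq:D}.
\end{lemma}

\begin{proof}
Factor $p(z)=\sum_{j=0}^n(-z)^j/j!$ as $\prod_{i=1}^n(1-\zeta_iz)$. Near $z=0$,
\[
\sum_{k\ge1}\frac{z^k}k\sum_i\zeta_i^k=-\ln p(z)=z+O(z^{n+1}),
\]
so the $\zeta_i$ have the required power sums. The derivative of $e^zp(z)$ is $e^z(-z)^n/n!$. For $|z|\le n/4$ it follows that
\[
|e^zp(z)-1|\le\frac{e^{|z|}|z|^{n+1}}{(n+1)!}\le\big(e^{5/4}/4\big)^{n+1}<1 .
\]
Thus $p$ has no zero in this disk, and $|\zeta_i|<4/n$. Take $D$ block diagonal, with an entry for each real $\zeta_i$ and a block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$ for each conjugate pair $a\pm ib$.
\end{proof}

\subsection{An Interpolation Identity}

Fix $M\in\R^{d\times m}$ with $\|M\|^2\le\lambda$. Let $g$ be the standard Gaussian density on $\R^{d\times n}$, and define the cutoff
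\[
\psi(U)=\min\big\{1,\,(5-\|U\|/\sqrt d)_+\big\}.
\]
It is $d^{-1/2}$-Lipschitz and has compact support. It equals $1$ when $\|U\|\le4\sqrt d$, which fails with probability at most $e^{-2d}$. On its support, $C=DU^\tp M$ satisfies $\|C\|\le20\sqrt{d\lambda}/n\le1/2$, so the protocol does not abort.

For $0\le\theta\le1$, let $\varphi_\theta(Y|U,M)$ be the Gaussian density on $\R^{d\times m}$ with independent rows, whose mean and row covariance are
\[
\mu=(1-\theta)M+\theta UC,\qquad\Sigma=\I-\theta^2C^\tp C\succeq\tfrac34\I .
\]
Put
\[
q_\theta(Y|M)=\int\psi(U)g(U)\varphi_\theta(Y|U,M)\,dU .
\]
The density $\varphi_0$ describes the true answers, and $\varphi_1$ describes the synthesized answers given $U$. To check the latter, let $C_<$ and $Y_<$ consist of the columns before $t$, so that $K=C_<C_<^\tp$ and $R=Y_<C_<^\tp$. Under $\varphi_1$, Gaussian conditioning gives $y_t$ the mean
\[
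Uc_t-(Y_<-UC_<)(\I-C_<^\tp C_<)^{-1}C_<^\tp c_t=(U-R)(\I-K)^{-1}c_t
\]
and the variance $1-|c_t|^2-c_t^\tp K(\I-K)^{-1}c_t=1-c_t^\tp(\I-K)^{-1}c_t$ in each coordinate. This is Eq.~\eqref{eq:synth}.

For $Z\in\mathbb C^{d\times d}$, let $N_Z$ be the linear map $V\mapsto ZVD^\tp$ on $d\times n$ matrices. Then
\begin{equation}\label{eq:N}
\tr N_Z^k=\tr Z^k\,\tr D^k,\qquad\|N_Z\|\le4\|Z\|/n .
\end{equation}
Extending $\ip\cdot\cdot$ bilinearly, define the polynomial
\begin{equation}\label{eq:P}
\mathcal P_{\theta,U}(Z)=\sum_{k=1}^n\theta^{k-1}\ip{\nabla\psi(U)}{N_Z^kU}+\theta^n\psi(U)\ip{U-\theta N_ZU}{N_Z^{n+1}U}.
\end{equation}

\begin{lemma}\label{lem:identity}
Write $\Sigma=LL^\tp$ with $L$ the lower triangular Cholesky factor, and let $G$ be a standard Gaussian $d\times m$ matrix. For every $Y$,
\begin{equation}\label{eq:identity}
\partial_\theta q_\theta(Y|M)=\int g(U)\varphi_\theta(Y|U,M)\,\E_G\,\mathcal P_{\theta,U}(Z)\,dU,\qquad
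Z=\big[(Y-\mu)\Sigma^{-1}+iGL^{-1}\big]M^\tp .
\end{equation}
\end{lemma}

\begin{proof}
We compare Laplace transforms. All integrals over $U$ have compact support and $\frac34\I\preceq\Sigma\preceq\I$, so derivatives and integrals may be exchanged freely.

Fix $J\in\R^{d\times m}$ and write $N=N_{JM^\tp}$. Then $NU=JC^\tp$, $\ip J{UC}=\ip U{NU}$ and $\tr N=\ip JM$. Completing the square gives
\begin{equation}\label{eq:laplace}
g(U)\int e^{\ip JY}\varphi_\theta\,dY=e^{|J|^2/2+\ip JM}\,\omega(U),\qquad\omega(U)=e^{-\theta\tr N}g(U-\theta NU).
\end{equation}
Let $\mathcal B=\sum_{k=1}^n\theta^{k-1}N^k$. By Eqs.~\eqref{eq:D} and \eqref{eq:N}, $\tr\mathcal B=\tr N$. Also $(\I-\theta N)\mathcal B=N-\theta^nN^{n+1}$. Direct differentiation now gives
\begin{align*}
\partial_\theta\omega&=\big[\ip{U-\theta NU}{NU}-\tr N\big]\,\omega,\\
\operatorname{div}_U(\omega\,\mathcal BU)&=\big[\tr N-\ip{U-\theta NU}{NU-\theta^nN^{n+1}U}\big]\,\omega .
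\end{align*}
Add these equations, multiply by $\psi$, and integrate by parts. The result is $\partial_\theta\int\psi\,\omega\,dU=\int\omega\,\mathcal P_{\theta,U}(JM^\tp)\,dU$. By Eq.~\eqref{eq:laplace}, the left side of Eq.~\eqref{eq:identity} thus has Laplace transform
\begin{equation}\label{eq:lhs}
\int g(U)\,\mathcal P_{\theta,U}(JM^\tp)\Big[\int e^{\ip JY}\varphi_\theta\,dY\Big]dU .
\end{equation}

For the right side, tilt $\varphi_\theta$ by $e^{\ip JY}$. Under the tilted law, $Y-\mu=J\Sigma+G'L^\tp$ with $G'$ standard Gaussian, so $Z=JM^\tp+(G'+iG)L^{-1}M^\tp$. The law of $G'+iG$ is invariant under multiplication by a complex phase. Every nonconstant monomial in its entries therefore has mean zero, and the tilted mean of $\mathcal P_{\theta,U}(Z)$ is $\mathcal P_{\theta,U}(JM^\tp)$. So the right side also has the transform \eqref{eq:lhs}. Both sides are continuous in $Y$ with Gaussian decay, and hence they agree everywhere.
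\end{proof}

\subsection{Feedback}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Fix the controller's seed. Then $M=M(Y)$, and column $t$ depends only on $y_1,\dots,y_{t-1}$. Lemma~\ref{lem:identity} holds for every pair $(Y,M)$ with $\|M\|^2\le\lambda$, so we may substitute $M(Y)$ into it.

Fix $\theta$ and $U$ in the support of $\psi$. The first $t$ columns of $\mu$, and the leading $t\times t$ blocks of $\Sigma$, $L$ and $L^{-1}$, depend only on $a_1,\dots,a_t$. It follows that $Y\mapsto\varphi_\theta(Y|U,M(Y))$ is a product of one-step conditional densities, and so is a probability density. Under it, the columns of
\[
W=(Y-\mu)(L^{-1})^\tp
\]
are the normalized innovations: column $t$ is standard Gaussian given $y_1,\dots,y_{t-1}$. Put $\widetilde M=M(L^{-1})^\tp$. Its column $t$ is determined by $y_1,\dots,y_{t-1}$, and $\widetilde M\widetilde M^\tp=M\Sigma^{-1}M^\tp\preceq2\lambda\I$. In this notation,
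\[
Z=(W+iG)\widetilde M^\tp .
\]

For unit vectors $u,u'$, the quantity $u^\tp W\widetilde M^\tp u'$ is a sum of conditionally centered Gaussian increments whose conditional variances total at most $2\lambda$. It therefore exceeds $s$ with probability at most $e^{-s^2/(4\lambda)}$. A union bound over the net, with $\ln81<18/4$, gives
\[
\Pr\Big(\|W\widetilde M^\tp\|>2\sqrt{18d\lambda}+2s\Big)\le e^{-s^2/(4\lambda)} .
\]
For $1\le p\le n+2\le3d$, the $L^p$ norm of $\|W\widetilde M^\tp\|$ is consequently at most $2\sqrt{18d\lambda}+4\sqrt{p\lambda}\le16\sqrt{d\lambda}$. The same holds with $G$ in place of $W$. By Eq.~\eqref{eq:N},
\begin{equation}\label{eq:moments}
\E\|N_Z\|^p\le\big(128\sqrt{d\lambda}/n\big)^p\le2^{-p},\qquad1\le p\le n+2 .
\end{equation}

Take absolute values in Eq.~\eqref{eq:identity}, integrate over $Y$, and apply Eq.~\eqref{eq:moments} to each term of Eq.~\eqref{eq:P}. This gives
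\[
\int\big|\partial_\theta q_\theta(Y|M(Y))\big|\,dY\le\E_U\Big[|\nabla\psi(U)|\,|U|+2^{-n}|U|^2\Big]\le5\sqrt n\,e^{-2d}+dn\,2^{-n}.
\]
In the last step we used that $\nabla\psi$ vanishes unless $4\sqrt d\le\|U\|\le5\sqrt d$, and that $|U|\le\sqrt n\,\|U\|$.

Let $\pi(Y)$ be the true density of the answers. Then $q_0\ge(1-e^{-2d})\pi$, and the law of the synthesized answers dominates $q_1\,dY$. The total variation distance is therefore at most
\[
\int(\pi-q_1)_+\,dY\le(1+5\sqrt n)e^{-2d}+dn\,2^{-n}\le3dn\,2^{-n},
\]
where we used $n\le d$. Averaging over the seed completes the proof.
\end{proof}

\section{Analysis of the Emulators}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
By Lemma~\ref{lem:disc} and the stopping argument, we may assume the discrete model with $\sum_t(Av_t)(Av_t)^\tp\preceq(2S/d)\I$ always, at a price of $O(\delta)$. Apply Proposition~\ref{prop:core} with $a_t=Av_t$ and $\lambda=2S/d$. Our choice of $n$ makes its error at most $\delta$. The only products are the $n$ columns of $AU$.
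\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
The cost is at most $n+k+32q$, which by Eq.~\eqref{eq:params} has the stated order. As above, we may assume that $\sum_t|Av_t|^2\le2S$ always.

Consider a reference experiment in which the limit on strobes is removed and the output of noise synthesis is replaced by $a_t+w_t$. The controller then receives $f_t+a_t+w_t=Av_t+w_t$. So its transcript is that of the frozen device, and its probes are independent of $\Xi$ and of the strobe coins. We condition on the probes and prove two estimates in this experiment.

\emph{There are few strobes.} Each $e_t$ equals $(2/k)|Av_t|^2$ times a $\chi^2_k$ variable. By Jensen's inequality,
\[
\E\exp\Big(\frac k{16S}\sum_te_t\Big)\le\E\,e^{\chi_k^2/4}=2^{k/2}.
\]
Hence $\sum_te_t\le16S$, and so $\sum_tp_t\le8q$, except with probability $2^{k/2}e^{-k}\le\delta$. Given $\Xi$, the strobes are independent. By the Chernoff bound there are then at most $16q$ of them, except with probability $e^{-8q/3}\le\delta$.

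\emph{The residual is small.} Call step $t$ bad if $e_t<|Av_t|^2$. This has probability at most $\Pr(\chi^2_k<k/2)\le e^{-k/16}\le\delta/q$. Since $|a_t|\le|Av_t|$, Markov's inequality gives
\begin{equation}\label{eq:bad}
\sum_{t\ \mathrm{bad}}|a_t|^2\le2S/q
\end{equation}
except with probability $\delta$.

Now condition on $\Xi$ as well. Let $b_t\in\{0,1\}$ indicate a strobe at step $t$. Let $u_t$ be the component of $Av_t$ orthogonal to the vectors $Av_s$ stored before step $t$, and let $X_t$ be the projection onto $\operatorname{span}(u_t)$. Then $X_t$ is determined by $b_1,\dots,b_{t-1}$, and $a_t=(1-b_t)u_t$. The vectors $u_t$ at strobed steps are mutually orthogonal, so $\sum_tb_tX_t\preceq\I$.

We use the following consequence of Lieb's theorem~\cite{tropp}: for a fixed symmetric matrix $H_0$ and a bounded random symmetric matrix $X$, we have $\E\tr e^{H_0+X}\le\tr\exp(H_0+\ln\E e^X)$. Conditionally on the past,
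\[
\ln\E\,e^{-b_tX_t}=\ln\big(1-(1-e^{-1})p_t\big)X_t\preceq-\tfrac12p_tX_t .
\]
By induction on $t$, we get $\E\tr\exp\big(\sum_t(\tfrac12p_t-b_t)X_t\big)\le d$. Except with probability $\delta$, the exponent is therefore at most $\ln(d/\delta)\I$, which gives $\sum_tp_tX_t\preceq2\Lambda\I$.

At a step that is not bad, either $p_t=1$ and $a_t=0$, or $|u_t|^2\le e_t=2Sp_t/q$. In both cases $a_ta_t^\tp\preceq(2S/q)p_tX_t$. Together with Eq.~\eqref{eq:bad}, this yields
\[
\sum_ta_ta_t^\tp\preceq\frac{2S}q(2\Lambda+1)\I\preceq\lambda\I
\]
except with probability $2\delta$.

Finally, regard the original controller, $\Xi$ and the strobe coins as one controller that sends the vectors $a_t$. Its seed is independent of $U$. By Proposition~\ref{prop:core} and the stopping argument, restoring noise synthesis changes its transcript by $O(\delta)$ in total variation. That transcript determines the number of strobes, so restoring the limit on strobes costs a further $O(\delta)$. The only dependence on $h$, here and in part (b), is through Lemma~\ref{lem:disc}. This proves the statement about black-box protocols.
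\end{proof}

\section{Lower Bounds}

\subsection{Products with a Random Orthogonal Matrix}

Draw $H$ in Eq.~\eqref{eq:family} from the Haar measure. We bound success probabilities averaged over $H$, so we may fix the coins of the digital algorithm. For emulators the bounds hold for every $h$, and Fatou's lemma then gives a single $H$ on which the error is $1-o(1)$.

A product with $A_H$ is determined by two \emph{pairs} of the form $(z,Hz)$, one chosen by its first entry and one by its second. Suppose that some pairs have been revealed adaptively, and let $\cK$ be the span of their second entries. Then $H^\tp$ is known on $\cK$. By invariance of the Haar measure and induction on the number of pairs, its restriction to $\cK^\perp$ is conditionally a uniformly random isometry onto $(H^\tp\cK)^\perp$.

Suppose now that an algorithm makes $Q$ products and outputs $B$ with $\|B\|\le1$. The known part $P_\cK H$ has at most $2Q$ nonzero singular values, all equal to one, so it contributes at most $2Q$ to $\ip BH$. The rest is $\ip{B'}O$, where $O$ is Haar distributed in some dimension $j$ and $\|B'\|\le1$. It has mean zero and variance $|B'|^2/j\le1$. Thus
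\begin{equation}\label{eq:overlap}
\Pr\big(\ip BH\ge2Q+s\big)\le s^{-2}.
\end{equation}

This also gives the inversion bound quoted in the main text. The inverse of $A_H$ has diagonal blocks $2\I$ and off-diagonal blocks $-H$ and $-H^\tp$, so $|A_H^{-1}|^2\le11\ell$. An estimate with relative Frobenius error $1/10$ gives a matrix within distance $\sqrt\ell/3$ of $H$. Projecting it onto the convex set $\{\|B\|\le1\}$ does not increase this distance, and so yields $\ip BH\ge2\ell/3$. By Eq.~\eqref{eq:overlap}, this has probability $o(1)$ when $Q\le\ell/4$.

\subsection{The Isotropic Case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $\lambda=S/d$, so $1\le\lambda\le d$. Probe in turn with $\sqrt{\lambda/6}$ times each standard basis vector of $\R^\ell$. The matrix on the left of Eq.~\eqref{eq:iso} has the same nonzero eigenvalues as the Gram matrix $(6\ip{z_s}{z_t})_{s,t}=\lambda\I$. So the protocol is isotropic with budget $S$, and it is black-box.

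The answers form the matrix $Y=\sqrt{\lambda/6}\,H+G$, with $G$ standard Gaussian. With probability $1-o(1)$ we have $\|Y\|\le4\sqrt\ell$. Since $\ip GH$ has variance $\ell$, we also have $\ip YH\ge\ell\sqrt\lambda/3$ with probability $1-o(1)$. Then $B=Y/\|Y\|$ satisfies $\ip BH\ge\sqrt{\ell\lambda}/12\ge\sqrt S/24$, which solves Eq.~\eqref{eq:task}.

By Eq.~\eqref{eq:overlap}, an algorithm with $Q\le\sqrt S/96$ products succeeds with probability at most $48^2/S=o(1)$. An emulator combined with the protocol above is such an algorithm, which gives the lower bound in the second row of Table~\ref{tab:scaling}.
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For $d\le S\le d^2$ and large $d$, Eq.~\eqref{eq:testparams} gives
\[
r\le\ell/2000,\qquad\sigma^2\le\ell,\qquad r=\Omega(d^{2/3}),\qquad\sigma=\Omega(d^{1/6}).
\]
Call an event \emph{negligible} if its probability is $\exp(-d^{\Omega(1)})$. A union of $O(r)$ such events is negligible. We always have $3r\le\dim\cF_t\le4r$. By chi-square concentration, outside a negligible event,
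\begin{equation}\label{eq:norm}
|a_t|^2\le10\ell\qquad\text{for all }t .
\end{equation}
The budget used is then at most $60r\sigma^2\le S$.

\medskip\noindent\emph{The device is accepted.} Put $\epsilon=\sigma/\sqrt\ell\le1$. On $\cF_t^\perp$, which has dimension $j\ge\ell-4r$, the answer is $\epsilon a+w$ with $a$ and $w$ independent standard Gaussians. Conditioning on this answer shows that $\ip{\hat y_t}{a_t}$ equals $\epsilon\chi_j/\sqrt{1+\epsilon^2}$ plus a centered Gaussian of variance at most one. Outside a negligible event, $\chi_j^2\ge\ell/2$, so the first term is at least $\sigma/2$, and the second is at least $-\sigma/4$. Thus the test accepts with probability $1-o(1)$.

\medskip
Now consider an emulator with $Q\le r/(2\ln d)$ products. In round $t$ it sees $z_t$, may make products, and returns $y_t$. After the round we give it $a_t$ for free, which reveals the pair $(H^\tp a_t,a_t)$. Given the earlier history, $a_t$ is drawn independently of $H$. So at the start of each round the history is a list of adaptively revealed pairs, and the description of $H$ given above applies. Let $\cK_t$ be the span of their second entries at the start of round $t$. Then $\dim\cK_t\le r+2Q\le2r$.

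Let $V_t$ be a matrix whose columns are an orthonormal basis of $\cK_t$, and define
\[
\eta_t=\hat y_t^\tp V_t(V_t^\tp\Gamma_tV_t)^{-1}V_t^\tp\hat y_t ,
\]
with $\eta_t=0$ if $\cK_t=\{0\}$. We show that a round without a product can be passed only if $\eta_t$ is large, and that $\eta_t$ is small in at least one such round.

\medskip\noindent\emph{The score in a round without a product.} Condition on the history at the start of round $t$, and drop the index $t$. The vector $H^\tp P_\cK^\perp a$ has a uniformly random direction in $(H^\tp\cK)^\perp$, independent of $a$. Condition on this direction too. The probe is then a function of $P_\cK a$ and $|a|^2$. Define $\hat y^\circ$ to be $\hat y$ if the emulator makes no product in this round, and zero otherwise. It is also a function of $P_\cK a$ and $|a|^2$, and it is orthogonal to $\cF$.

Let $\cG=\cK+\cF$, which has dimension at most $6r\le\ell/2$ and is invariant under $\Gamma$. Write
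\[
a=\bar a+\xi+P_\cG^\perp a,\qquad\bar a=\E[a\,|\,P_\cK a]=\Gamma V(V^\tp\Gamma V)^{-1}V^\tp a\in\cG .
\]
The Gaussian vectors $P_\cK a$, $\xi$ and $P^\perp_\cG a$ are independent, and the last is standard on $\cG^\perp$. We bound the contribution of each term to the score.

First, the direction of $P_\cG^\perp a$ is uniform and independent of $(P_\cG a,|P_\cG^\perp a|)$, and hence of $\hat y^\circ$. By concentration on the sphere and Eq.~\eqref{eq:norm}, the event $\ip{\hat y^\circ}{P_\cG^\perp a}>\sigma/12$ is negligible.

Second, for any fixed vector $u\perp\cF$ with $|u|\le1$, the variable $\ip u\xi$ is a centered Gaussian of variance at most $u^\tp\Gamma u\le1$. Given $P_\cG a$, the variable $|a|^2$ is a shifted chi-square variable, with density at most one. Therefore
\begin{align*}
\Pr\big(\ip{\hat y^\circ}\xi>\sigma/12,\ |a|^2\le10\ell\big)
&\le\int_0^{10\ell}\Pr\big(\ip{\hat y^\circ(P_\cK a,s)}\xi>\sigma/12\big)\,ds\\
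&\le10\ell\,e^{-\sigma^2/288},
\end{align*}
where we set $\hat y^\circ=0$ on impossible arguments. This is negligible.

Third, $\Gamma\hat y=\hat y$, so Cauchy--Schwarz gives $|\ip{\hat y}{\bar a}|\le\sqrt\eta\,|(V^\tp\Gamma V)^{-1/2}V^\tp a|$. The square of the last factor is a chi-square variable with at most $2r$ degrees of freedom. It exceeds $4r$ with negligible probability.

Altogether, outside a negligible event, every round without a product satisfies
\begin{equation}\label{eq:score}
\ip{\hat y_t}{a_t}\le\sigma/6+2\sqrt{r\eta_t}.
\end{equation}

\medskip\noindent\emph{A potential function.} We use a log-determinant potential, as in the analysis of linear bandits~\cite{abbasi}. For a subspace $\cK$ with orthonormal basis $V$, let
\[
\Psi(\Gamma,\cK)=\ln\det(V^\tp\Gamma V/\nu).
\]
It starts at zero, and it is never positive because $\Gamma_t\preceq\nu\I$. By the Schur complement formula, adjoining a vector $a\notin\cK$ to $\cK$ changes it by
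\begin{equation}\label{eq:schur}
\ln\frac{\min_{u\in\cK}(a-u)^\tp\Gamma(a-u)}{\nu\,|P_\cK^\perp a|^2}.
\end{equation}
We pass from $(\Gamma_t,\cK_t)$ to $(\Gamma_{t+1},\cK_{t+1})$ in three stages.
\begin{enumerate}
\item Replace $\Gamma_t$ by $\Gamma_{t+1}=\Gamma_t+(\nu-1)\hat y_t\hat y_t^\tp$. This raises $\Psi$ by $\ln(1+(\nu-1)\eta_t)$.
\item Adjoin $a_t$. Since $\Gamma_{t+1}\succeq\nu P_{\cF_t}$, the ratio in Eq.~\eqref{eq:schur} is at least
\[
\operatorname{dist}(P_{\cF_t}a_t,\,P_{\cF_t}\cK_t)^2/|a_t|^2 .
\]
Given the history, the numerator is $\nu$ times a chi-square variable with at least $3r-2r=r$ degrees of freedom. Outside a negligible event it is at least $\nu r/2=\ell/2$. By Eq.~\eqref{eq:norm}, $\Psi$ then falls by at most $\ln20<3$.
\item Adjoin the vectors revealed by products. Since $\Gamma_{t+1}\succeq\I$, each lowers $\Psi$ by at most $\ln\nu\le\ln d$.
\end{enumerate}
Summing over the rounds, outside a negligible event,
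\[
\sum_{t=1}^r\ln\big(1+(\nu-1)\eta_t\big)\le3r+2Q\ln d\le4r .
\]
At least $r/2$ rounds contain no product. In one of them the summand is at most $8$, and so $\eta_t\le2e^8/\nu$. For that round,
\[
2\sqrt{r\eta_t}\le\sqrt8\,e^4\,r/\sqrt\ell<155\,r/\sqrt\ell<\sigma/12 .
\]
By Eq.~\eqref{eq:score} its score is below $\sigma/4$, and the test rejects.

The test thus accepts the device with probability $1-o(1)$ and the emulator with probability $o(1)$. Since $r/(2\ln d)=\Theta((dS)^{1/3}/\log d)$, the theorem follows.
\end{proof}

\end{document}
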